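\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\range}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\dps}{\delta^{PS}}
\newcommand{\dopt}{\delta^{*}}
\newcommand{\deta}{\delta^{\eta}}
\newcommand{\dsum}{\delta^{\mathrm{sum}}}

\title{Differentially Private Multi-Objective Selection:\\ The Optimal Sensitivity Function for the Pareto Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PrivPareto mechanism of Farias et al.\ privately selects one of $N$ candidates under $m$ objectives. It rests on a theorem that composes admissible sensitivity functions for the objectives into an admissible sensitivity function for the Pareto score. We find the best possible composition. Our function is the maximum depth of an arrangement of differences of orthants. It is pointwise smallest among all admissible functions obtainable from the same inputs, and it can equal $1$ where the earlier function equals the global sensitivity $N-1$. It is computable in $O(N\log N)$ time for two objectives and in $O(N^{m/2})$ time for fixed $m\ge3$, and an exponent linear in $m$ is necessary under the Exponential Time Hypothesis. Nevertheless, for every fixed $m$ and $\eta>0$, we compute in near-linear time a function that is always admissible and is within $1+\eta$ of optimal with high probability. For unbounded $m$, a factor $m$ is achievable in near-linear time and a factor $m^{1-c}$ is NP-hard. With the optimal function, PrivPareto is never less likely to return a Pareto optimal candidate, and on some inputs this probability rises from $N^{-1+o(1)}$ to $1-1/N$ at the same privacy budget.
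\end{abstract}

\section{Introduction}

Many decisions based on personal data amount to choosing one item from a list, such as a classifier to deploy or a node of a network to target. The choice itself can reveal information about the people in the data. Differential privacy \cite{dmns} limits this leakage by randomizing the choice. The amount of randomness is set by a bound on the \emph{sensitivity} of the score being maximized, so slack in that bound costs accuracy.

Often there is more than one score. A diagnostic model, for instance, is judged by both its true positive rate and its true negative rate. Farias, Brito, Flynn, Machado and Srivastava \cite{source} formulated this problem as \emph{multi-objective private selection}. Their PrivPareto mechanism rates each candidate by its \emph{Pareto score} $PS$, which is minus the number of candidates that dominate it. With $N$ candidates the global sensitivity of $PS$ can be $N-1$, its whole range, so the mechanism relies on local sensitivity. The analyst supplies an \emph{admissible} sensitivity function for each of the $m$ objectives. The main theorem of \cite{source}, Theorem~4.7, composes these into an admissible function $\dps$ for the Pareto score.

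That theorem leaves open how much the composition loses. The value of $\dps$ at distance $t$ counts every candidate whose relation to a given candidate might change during $t+1$ modifications of the database. Privacy only requires counting those that can change \emph{together, in a single modification}. In this paper we determine that number exactly and study the cost of computing it. Our contributions are the following.

\begin{itemize}
\item We give an explicit admissible function $\dopt\le\dps$ and prove that no valid composition rule is smaller on any input (Theorem~\ref{thm:main}). The ratio $\dps/\dopt$ can be $N-1$. Apart from ties, its largest value at distance $t$ is exactly $2t+2$ (Example~\ref{ex:gap} and Proposition~\ref{prop:gap}).
\item We compute $\dopt$ in $O(N\log N)$ time for $m\le2$, which covers both applications in \cite{source}, and in $O(N^{m/2})$ time for fixed $m\ge3$ (Theorem~\ref{thm:exact}).
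\item We give a randomized $(1+\eta)$-approximation that takes near-linear time for every fixed $m$, and a deterministic $m$-approximation that takes $O(mN\log N)$ time (Theorems~\ref{thm:scheme} and~\ref{thm:sum}). An approximation of an admissible function need not be admissible. Both of ours are, with probability one.
\item We show that exact computation needs time $N^{\Omega(m)}$ under the Exponential Time Hypothesis (ETH), and that approximation within $m^{1-c}$ is NP-hard (Theorem~\ref{thm:hard}).
\item We prove that, among all valid rules, $\dopt$ maximizes the probability that PrivPareto returns a Pareto optimal candidate, on every database. The gain over $\dps$ can be from $N^{-1+o(1)}$ to $1-1/N$ (Theorem~\ref{thm:accuracy}).
\end{itemize}

Our optimality statements concern sensitivity functions built from the inputs that PrivPareto receives. Knowledge of a particular application may give smaller functions, and we do not claim that PrivPareto is optimal among all private mechanisms.

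Section~2 fixes the definitions and Section~3 discusses earlier work. Section~4 presents the optimal function and Section~5 its computation. Section~6 applies it to selection, and Section~7 concludes. The longer proofs are in the appendix.

\section{Differential Privacy}

\subsection{Basic Definitions}

A database is a vector $x\in\DD^n$, where $|\DD|\ge2$. We write $d$ for the Hamming distance and call $x,y$ \emph{neighbors} if $d(x,y)\le1$. The set of candidates is $\range$, with $N=|\range|\ge2$. A utility function is a map $u:\DD^n\times\range\to\mathbb R$. Inequalities and maxima of vectors are taken coordinatewise.

\begin{definition}[$\epsilon$-Differential Privacy \cite{dmns}]
A randomized algorithm $\mathcal M$ with outputs in $\range$ is $\epsilon$-differentially private if $\Pr[\mathcal M(x)=r]\le e^\epsilon\Pr[\mathcal M(y)=r]$ for all neighbors $x,y$ and all $r\in\range$.
\end{definition}

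\subsection{Sensitivity}

\begin{definition}[Element Local Sensitivity at distance $t$ \cite{nrs,ld}]
\[
LS^u(x,t,r)=\max\{|u(y,r)-u(z,r)| : d(x,y)\le t,\ d(y,z)\le1\}.
\]
\end{definition}

\subsection{Sensitivity Functions}

This maximum ranges over exponentially many databases, so mechanisms work with upper bounds of the following kind.

\begin{definition}[Admissibility \cite{ld}]\label{def:adm}
A real-valued function $\delta(x,t,r)$ is \emph{admissible} for $u$ if, for all $r$, all neighbors $x,y$ and all integers $t\ge0$,
\[
(1)\quad \delta(x,0,r)\ge LS^u(x,0,r),\qquad\qquad (2)\quad \delta(x,t+1,r)\ge\delta(y,t,r).
\]
\end{definition}

An admissible function is nonnegative and, taking $y=x$ in (2), nondecreasing in $t$. Applying (2) along a shortest path and then (1) gives
\begin{equation}\label{eq:ls}
\delta(x,t,r)\ge LS^u(x,t,r).
\end{equation}

\section{Related Work}

\subsection{Local Dampening Mechanism}

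Local sensitivity at distance $t$ is due to Nissim, Raskhodnikova and Smith \cite{nrs}. Admissible functions are the per-candidate form of the ladder functions of Zhang et al.\ \cite{ladder}. Local dampening \cite{ld} uses an admissible function to rescale the utility and then runs the exponential mechanism \cite{mt}.

\begin{definition}[Local Dampening \cite{ld}]\label{def:ld}
For $\tau\in\mathbb R$ let $B_{x,r}(\tau)=\int_0^\tau\delta(x,\lfloor|\xi|\rfloor,r)\,d\xi$, and let
\[
D_\delta(x,r)=\max\{\tau : B_{x,r}(\tau)\le u(x,r)\}.
\]
The mechanism $M_{LD}(x,\epsilon,u,\delta,\range)$ outputs $r$ with probability proportional to $\exp(\epsilon D_\delta(x,r)/2)$.
\end{definition}

This restates the piecewise linear interpolation of \cite{ld}. When running the mechanism on the Pareto score, we follow the boundedness convention of that paper: $\delta$ is capped at $N-1$ and is set to $N-1$ for $t\ge n$. This preserves admissibility and makes $D_\delta$ finite. Hence only distances $t<n$ matter.

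\begin{lemma}[\cite{ld}]\label{lem:ld}
If $\delta$ is admissible, then $M_{LD}$ is $\epsilon$-differentially private.
\end{lemma}

Since our functions can vanish, Appendix~\ref{app:ld} includes a short proof that covers this case.

\subsection{PrivPareto Mechanism}

Let $u=(u_1,\dots,u_m)$ be the vector of utility functions. As in \cite{source}, a candidate $s\ne r$ \emph{dominates} $r$ on $x$ if $u(x,s)\ge u(x,r)$. The Pareto score $PS(x,r)$ is minus the number of such $s$, and $r$ is \emph{Pareto optimal} if $PS(x,r)=0$.

An \emph{instance} consists of $u_1,\dots,u_m$ and admissible functions $\delta^{u_1},\dots,\delta^{u_m}$ for them. Given $x,t,r$, we use the following vectors throughout, for $s\in\range$ and $i\in[m]$:
\begin{align*}
\ell_i(s)&=u_i(x,s)-\sum_{j<t}\delta^{u_i}(x,j,s), & \sigma_i(s)&=\delta^{u_i}(x,t,s),\\
h_i(s)&=u_i(x,s)+\sum_{j<t}\delta^{u_i}(x,j,s), & \gamma_i(s)&=\sigma_i(s)+\sigma_i(r).
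\end{align*}
After $t$ modifications, the utility vector of $s$ lies in the box $[\ell(s),h(s)]$. One more modification moves it by at most $\sigma(s)$, and by at most $\gamma(s)$ relative to $r$.

In this notation, the function of \cite{source} is $\dps(x,t,r)=|dom^-|+|ndom^+|$, where
\begin{align*}
dom^-&=\{s\ne r : s\text{ dominates }r\text{ on }x,\ \ell_i(s)-\gamma_i(s)\le h_i(r)\text{ for some }i\},\\
ndom^+&=\{s\ne r : s\text{ does not dominate }r\text{ on }x,\ h(s)+\gamma(s)\ge\ell(r)\}.
\end{align*}
Theorem~4.7 of \cite{source} states that $\dps$ is admissible for $PS$. By PrivPareto we mean its local version, $M_{LD}(x,\epsilon,PS,\dps,\range)$.

We know of no smaller admissible function for the Pareto score in the literature. Other work on instance-dependent selection treats a single objective, through inverse sensitivity \cite{ad}, smooth sensitivity \cite{ys,snm} or candidate-dependent global sensitivities \cite{hetero}. Hou et al.\ \cite{hou} study private multi-objective submodular maximization, a different problem.

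\subsection{Depth of Arrangements}

The \emph{depth} of a family of sets is the largest number of them with a common point. For $k$ axis-parallel boxes in $\mathbb R^m$ it can be computed in $O(k\log k)$ time if $m\le2$ \cite{ia}, and in $O(k^{m/2})$ time for fixed $m\ge3$ \cite{chan10,chan13}. Our reduction from the clique problem follows the pattern of Chan \cite{chan10}. Giannopoulos et al.\ \cite{gkww} give related reductions for discrepancy.

Our approximation scheme borrows two ideas. Aronov and Har-Peled \cite{ahp} use random sampling to reduce to arrangements of logarithmic depth. Jeavons and Cooper \cite{jc} show that constraints closed under coordinatewise maximum, or minimum, can be solved by propagation. What we add is a decomposition that gives our arrangements this structure, and a way of sampling that preserves admissibility.

\section{PrivPareto with Optimal Sensitivity}

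We keep the score and the selection step of PrivPareto and replace its sensitivity computation.

\begin{definition}[PrivPareto$^*$ Mechanism]
PrivPareto$^*$ is the mechanism $M_{LD}(x,\epsilon,PS,\dopt,\range)$, with $\dopt$ as in Definition~\ref{def:opt} below.
\end{definition}

To say in what sense $\dopt$ is optimal, we describe its competitors.

\begin{definition}[Composition Rule]
The \emph{profile} of an instance at $x$ is the list of all numbers $u_i(x,s)$ and $\delta^{u_i}(x,j,s)$, for $i\in[m]$, $s\in\range$ and $j\ge0$. A \emph{composition rule} is any map from $x,t,r$ and the profile at $x$ to a number $\delta(x,t,r)$. It is \emph{valid} if $\delta$ is admissible for $PS$ on every instance.
\end{definition}

Thus the theorem of \cite{source} says that $\dps$ is a valid rule. We place no limit on the running time of a rule.

\subsection{Shells}

Fix $x,t,r$. After $t$ modifications, $r$ lies at some point $p$ of the box $Z=[\ell(r),h(r)]$. For each other candidate, we describe the points $p$ at which the next modification can change its relation to $r$.

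\begin{definition}[Shells]
For $a\in(\mathbb R\cup\{+\infty\})^m$ and $b\in\mathbb R^m$, let
\[
S(a,b)=\{p\in\mathbb R^m : p\le b,\text{ and }p_i>a_i\text{ for some }i\}.
\]
For $s\ne r$ put $S^\pm(s)=S(a^\pm(s),b^\pm(s))$, where $b^-(s)=h(s)$, $b^+(s)=h(s)+\gamma(s)$, and
\[
\big(a_i^-(s),\,a_i^+(s)\big)=
\begin{cases}
\big(\ell_i(s)-\gamma_i(s),\ \ell_i(s)\big)&\text{if }\gamma_i(s)>0,\\
(+\infty,+\infty)&\text{if }\gamma_i(s)=0.
\end{cases}
\]
\end{definition}

A shell is the difference of two orthants. We will show that $s$ can stop dominating $r$ exactly when $p\in S^-(s)$, and can start dominating $r$ exactly when $p\in S^+(s)$.

\subsection{Pareto Score Sensitivity}

\begin{definition}[Optimal Function for the Pareto Score]\label{def:opt}
For $G\subseteq\range$ let
\[
\dep_G(x,t,r)=\max_{\circ\in\{-,+\}}\ \max_{p\in Z}\ |\{s\in G\setminus\{r\} : p\in S^\circ(s)\}|,
\]
and let $\dopt(x,t,r)=\dep_\range(x,t,r)$.
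\end{definition}

\begin{example}\label{ex:gap}
Take one objective. Let $r$ have utility $0$ and constant sensitivity $1$. Let $2t+2$ other candidates have utilities $\pm\frac12,\pm\frac32,\dots,\pm(t+\frac12)$ and sensitivity $0$. All of them belong to $dom^-\cup ndom^+$, so $\dps(x,t,r)=2t+2=N-1$. A candidate with utility $c$ has shells $S^-=(c-1,c]$ and $S^+=(c,c+1]$. Shells of the same sign are disjoint, so $\dopt(x,t,r)=1$. The candidate $r$ can pass any of the others, but only one at a time.
\end{example}

\begin{theorem}[Main Theorem]\label{thm:main}
For every instance:
\begin{enumerate}
\item[(a)] $\dopt$ is admissible for $PS$, and so PrivPareto$^*$ is $\epsilon$-differentially private.
\item[(b)] $\dopt(x,t,r)\le\dps(x,t,r)$ for all $x,t,r$.
\item[(c)] For all $x$, $r$ and $t<n$, some instance with the same profile at $x$ has $LS^{PS}(x,t,r)=\dopt(x,t,r)$. Consequently, every valid composition rule satisfies $\delta(x,t,r)\ge\dopt(x,t,r)$.
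\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Consider all ways to place each candidate $s$ in $[\ell(s),h(s)]$ and then move it by at most $\sigma(s)$. Once the position of $r$ is fixed, the other candidates can be treated independently, and the largest change of the score turns out to be $\dopt$. Passing from $(y,t)$ to $(x,t+1)$ enlarges $Z$ and every shell, which gives (a). Every shell that meets $Z$ is counted by $\dps$, which gives (b). For (c), we realize the worst placement and move along a path of $t+1$ modifications. Appendix~\ref{app:main} has the full proof.
\end{proof}

Part (c) is robust. It persists when the analyst supplies exact local sensitivities, and a version of it holds for rules that inspect other databases (Remarks~\ref{rem:exact} and~\ref{rem:oracle}).

The next result, proved in Appendix~\ref{app:gap}, shows that Example~\ref{ex:gap} is extremal. It also shows that, apart from ties, a gain above $2$ requires sensitivities that vary between candidates. They do vary in both applications of \cite{source}.

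\begin{proposition}\label{prop:gap}
Suppose there are no ties, in the sense that $\ell_i(s)-\gamma_i(s)\ne h_i(r)$ for all $i$ and all $s\ne r$. Then
\[
\dps(x,t,r)\le2\sum_{j=0}^t\dopt(x,j,r)\le(2t+2)\,\dopt(x,t,r).
\]
If moreover $\delta^{u_i}(x,j,s)$ does not depend on $s$, then $\dps(x,t,r)\le2\dopt(x,t,r)$.
\end{proposition}

\section{Computing the Sensitivity}

Running times are for one triple $(x,t,r)$ and count arithmetic operations and comparisons. We take $\ell,h,\sigma$ as given, since they can be updated in $O(mN)$ time when $t$ increases by one. For comparison, evaluating $\dps$ takes $O(mN)$ time.

\subsection{Exact Computation}

Fix a sign and a nonempty set $G\subseteq\range\setminus\{r\}$, and omit the sign from the notation. Let $X_i$ consist of $h_i(r)$ and of those numbers $a_i(s),b_i(s)$, $s\in G$, that lie in $[\ell_i(r),h_i(r)]$. Rounding each coordinate of $p\in Z$ up to $X_i$ preserves the truth value of every inequality $p_i\le a_i(s)$ and $p_i\le b_i(s)$. We may therefore restrict $p$ to the grid $X=\prod_iX_i$, where $|X_i|\le2|G|+1\le2N$.

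Split each shell according to the first coordinate in which $p$ exceeds $a$:
\begin{equation}\label{eq:pieces}
P_i(s)=\{p : p\le b(s),\ \ p_j\le a_j(s)\text{ for all }j<i,\ \ p_i>a_i(s)\}.
\end{equation}
The \emph{pieces} $P_1(s),\dots,P_m(s)$ are disjoint boxes whose union is $S(s)$.

\begin{theorem}\label{thm:exact}
The value $\dopt(x,t,r)$ can be computed in $O(N\log N)$ time for $m\le2$, and in $O(N^{m/2})$ time for each fixed $m\ge3$.
\end{theorem}

\begin{proof}
Take $G=\range\setminus\{r\}$. For each sign, sort each $X_i$ and replace its elements by their ranks. The pieces that meet $X$ become at most $mN$ closed boxes with integer corners. The depth of these boxes equals the depth of the shells inside $Z$. Apply the algorithms of \cite{ia,chan13} quoted in Section~3.3.
\end{proof}

The pieces are special boxes, because $P_i(s)$ is bounded from below only in coordinate $i$. This gives a much faster algorithm when the depth is small.

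\begin{lemma}[Small Depth]\label{lem:small}
Given a nonempty $G\subseteq\range\setminus\{r\}$ and an integer $K\ge0$, the value $\min\{\dep_G(x,t,r),K+1\}$ can be computed in time
\[
O\Big(m|G|\log N+\tbinom{K+1+m}{m}\,m^2|G|\Big).
\]
\end{lemma}

\begin{proof}
Treat each sign separately. Let $g_i(p)$ be the number of $s\in G$ with $p\in P_i(s)$, so that $p$ lies in $\sum_ig_i(p)$ shells. By \eqref{eq:pieces},
\begin{equation}\label{eq:key}
p\le q\ \text{ and }\ p_i=q_i\quad\Longrightarrow\quad g_i(p)\ge g_i(q).
\end{equation}
Call $w\in\mathbb Z_{\ge0}^m$ \emph{feasible} if $g(q)\ge w$ for some $q\in X$. The depth is at least $k$ if and only if some $w$ with $\sum_iw_i=k$ is feasible. So it suffices to test the $\binom{K+1+m}{m}$ vectors with sum at most $K+1$. We test $w$ as follows.
\begin{enumerate}
\item Let $p$ be the least point of $X$.
\item While some $i$ has $g_i(p)<w_i$: reject if $p_i=\max X_i$, and otherwise advance $p_i$ to the next element of $X_i$.
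\item Accept.
\end{enumerate}
If the test accepts, then $w$ is feasible. Conversely, suppose $g(q)\ge w$ with $q\in X$. We claim that $p\le q$ throughout. This holds at the start. If $p\le q$ and $g_i(p)<w_i$, then \eqref{eq:key} forces $p_i<q_i$. So the test does not reject, and $p\le q$ still holds after the step. There are $O(m|G|)$ steps, so the test accepts.

There are $m|G|$ pieces, each defined by at most $2m$ inequalities. Since $p$ only increases, each inequality changes its truth value at most once. Sort the thresholds in each coordinate once, before all the tests, and keep a counter of violated inequalities for each piece. The counters and $g(p)$ are then maintained in $O(m^2|G|)$ time per test.
\end{proof}

\subsection{Admissible Approximation}

An estimate of $\dopt$ is not enough for privacy. A sampled estimate may be too small, and even a guaranteed upper bound may violate condition (2) of Definition~\ref{def:adm}. We avoid both problems by partitioning the candidates and adding up the exact depths of the parts.

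\begin{definition}[Partition Function]
Given $\eta\in(0,1]$ and $\beta\in(0,1)$, let
\[
K=\big\lceil12\eta^{-2}\big((m+1)\ln(2N)+\ln(1/\beta)\big)\big\rceil .
\]
For $j=0,\dots,\lfloor\log_2N\rfloor$, form a partition $\Pi_j$ of $\range$ by sending each candidate to one of $2^j$ groups, independently and uniformly. Let $\mathcal P$ consist of these partitions and the partition into singletons. It is drawn once, independently of the database. Put $\psi(k)=k$ for $k\le K$ and $\psi(k)=+\infty$ otherwise, and define
\[
\deta(x,t,r)=\min_{\Pi\in\mathcal P}\ \sum_{G\in\Pi}\psi\big(\dep_G(x,t,r)\big).
\]
\end{definition}

\begin{theorem}\label{thm:scheme}
For every outcome of $\mathcal P$, the function $\deta$ is admissible for $PS$, satisfies $\dopt\le\deta\le\dps$, and can be evaluated in time
\[
\big(C\eta^{-2}\log(N/\beta)\big)^m\,N\log N,
\]
where $C$ is an absolute constant. For each $x,t,r$, we have $\deta(x,t,r)\le(1+\eta)\dopt(x,t,r)$ with probability at least $1-\beta$.
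\end{theorem}

\begin{proof}
For every partition, $\dep_\range\le\sum_G\dep_G$. Hence $\deta\ge\dopt$, which gives condition (1). The singletons give $\deta\le\dps$ by \eqref{eq:single} in the appendix, so $\deta$ is finite. Each $\dep_G$ satisfies condition (2) by Lemma~\ref{lem:mono}. That condition is preserved by the nondecreasing map $\psi$, by sums and by minima.

For the running time, apply Lemma~\ref{lem:small} to the groups of each of the $O(\log N)$ partitions. Then use $\binom{K+1+m}{m}\le(e(K+1+m)/m)^m$ and $K/m=O(\eta^{-2}\log(N/\beta))$.

For the accuracy, write $k=\dopt(x,t,r)$. If $k\le K$, then $\Pi_0$ gives $\deta(x,t,r)=k$. Otherwise choose $j$ such that $\mu=k/2^j$ lies in $(K/4,K/2]$. Since $2^j<4k/K\le N$, the partition $\Pi_j$ exists. Fix a sign, one of the $2^j$ groups, and a point $p$ of the grid $X$ built for $\range\setminus\{r\}$. The number of shells of this group that contain $p$ is binomial with mean at most $\mu$. By the Chernoff bound, it exceeds $(1+\eta)\mu$ with probability at most
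\[
e^{-\eta^2\mu/3}\le e^{-\eta^2K/12}\le\beta(2N)^{-(m+1)}.
\]
There are at most $2\cdot N\cdot(2N)^m$ choices of sign, group and point. So with probability at least $1-\beta$, every $G\in\Pi_j$ has $\dep_G\le(1+\eta)\mu\le K$. In that case $\deta(x,t,r)\le2^j(1+\eta)\mu=(1+\eta)k$.
\end{proof}

Local dampening with $\deta$ is $\epsilon$-differentially private for each outcome of $\mathcal P$, so $\beta$ plays no role in privacy. Replacing $\beta$ by $\beta/(nN)$ makes the accuracy guarantee hold for all $r$ and all $t<n$ at once.

When there are many objectives, we can instead treat them one at a time. Let
\[
E_i^\circ=\max_{p\in Z}|\{s\ne r : p\le b^\circ(s),\ p_i>a_i^\circ(s)\}|,
\qquad
\dsum(x,t,r)=\max_{\circ\in\{-,+\}}\sum_{i=1}^mE_i^\circ .
\]

\begin{theorem}\label{thm:sum}
The function $\dsum$ is admissible for $PS$, satisfies $\dopt\le\dsum\le m\,\dopt$, and can be evaluated in $O(mN\log N)$ time.
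\end{theorem}

\begin{proof}
A shell is the union over $i$ of the sets $\{p\le b,\ p_i>a_i\}$. This gives both inequalities, and hence condition (1). Condition (2) follows from Lemma~\ref{lem:mono}.

To compute $E_i^\circ$, first discard all $s$ with $b^\circ(s)\not\ge\ell(r)$, as they are never counted. This takes $O(mN)$ time and is the same for every $i$. Lowering $p_j$ to $\ell_j(r)$ for $j\ne i$ cannot decrease the count. So $E_i^\circ$ is the depth of the remaining intervals $(a_i^\circ(s),b_i^\circ(s)]$ inside $[\ell_i(r),h_i(r)]$, which is found by sorting.
\end{proof}

\subsection{Lower Bounds}

We use two known results about graphs on $\nu$ vertices. Under ETH, no algorithm decides whether there is an $m$-clique in time $f(m)\nu^{o(m)}$, for any computable $f$ \cite{chkx}. For each $c>0$, it is NP-hard to approximate the independence number within $\nu^{1-c}$ \cite{zuck}.

\begin{theorem}\label{thm:hard}\leavevmode
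\begin{enumerate}
\item[(a)] Deciding whether a graph on $\nu$ vertices has an $m$-clique reduces in polynomial time to one evaluation of $\dopt$ with $m$ objectives and $N\le2m^2\nu^2+1$. This holds even with $t=1$ and all $\delta^{u_i}\equiv1$. Hence, under ETH, $\dopt$ cannot be computed in time $f(m)N^{o(m)}$.
\item[(b)] For each $c\in(0,1)$, approximating $\dopt$ within $m^{1-c}$ is NP-hard when $m$ is part of the input.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. By (a), the exponent $m/2$ in Theorem~\ref{thm:exact} corresponds to exhaustive search for cliques. We do not rule out a smaller constant factor in the exponent, for example through fast matrix multiplication. Since $\dopt$ is an integer below $N$, a $(1+1/N)$-approximation from above determines it. So a scheme running in time $f(m)(N/\eta)^{o(m)}$ would find cliques in time $f'(m)\nu^{o(m)}$, which accounts for the factor $\eta^{-\Theta(m)}$ in Theorem~\ref{thm:scheme}. By (b), the exponent of $m$ in the ratio of Theorem~\ref{thm:sum} is optimal unless $\mathrm P=\mathrm{NP}$.

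\section{Application: Selecting a Pareto Optimal Candidate}

\subsection{Problem Statement}

For an instance, a database $x$ and an admissible $\delta$, let $\pi_x(\delta)$ be the probability that $M_{LD}(x,\epsilon,PS,\delta,\range)$ returns a Pareto optimal candidate. We ask which composition rule makes $\pi_x$ largest, and how much the choice matters.

\subsection{Accuracy Analysis}

\begin{theorem}\label{thm:accuracy}
Fix $\epsilon>0$. The following hold for every outcome of the partitions defining $\deta$.
\begin{enumerate}
\item[(a)] On every instance and database, $\pi_x(\dopt)\ge\pi_x(\deta)\ge\pi_x(\dps)$. Moreover, $\pi_x(\dopt)\ge\pi_x(\delta)$ for every valid composition rule $\delta$.
\item[(b)] For all large $N$ and all $n\ge\lceil4\epsilon^{-1}\ln N\rceil$, there are an instance with three objectives and a database $x$ such that
\[
\pi_x(\dps)\le N^{-1+o(1)}\qquad\text{and}\qquad\pi_x(\dopt)\ge\pi_x(\deta)\ge1-1/N .
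\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose $\delta(x,t,r)\le\delta'(x,t,r)$ for all $r$ and all $t<n$, and let $B,B'$ be the corresponding integrals. Then $B\le B'$ on $[0,\infty)$ and $B\ge B'$ on $(-\infty,0]$. If $PS(x,r)=0$, both dampened scores are nonnegative, so $D_\delta(x,r)\ge D_{\delta'}(x,r)$. If $PS(x,r)<0$, only negative $\tau$ qualify in Definition~\ref{def:ld}, so $D_\delta(x,r)\le D_{\delta'}(x,r)$. Thus, in passing from $\delta'$ to $\delta$, no Pareto optimal candidate loses weight and no other candidate gains weight. Hence $\pi_x(\delta)\ge\pi_x(\delta')$. Now apply Theorems~\ref{thm:main} and~\ref{thm:scheme}.

(b) Put $L=\lceil4\epsilon^{-1}\ln N\rceil$, $M=N-2L$ and $A=N+n+1$. Use the following candidates, whose sensitivities do not depend on the database or on $t$:
\[
\begin{array}{c|c|c}
\text{candidate}&u(x,\cdot)&(\delta^{u_1},\delta^{u_2},\delta^{u_3})\\\hline
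s_k,\ \ 1\le k\le2L&(\lceil k/2\rceil,\ A+k,\ A-k)&(0,1,1)\\
r_j,\ \ 1\le j\le M&(1/2,\ j,\ -j)&(1,0,0)
\end{array}
\]
To obtain an instance, keep the entries of sensitivity $0$ constant, and add to each other entry any counting query that vanishes at $x$. We have $PS(x,s_k)=0$ and $PS(x,r_j)=-2L$.

Consider $s_k$ at $t=0$, and let $s'$ be the other candidate with the same first coordinate. Then $u(x,s_k)\le u(x,s')+(0,2,2)$, and $s_k$ exceeds $s'$ in coordinate $2$ or $3$. So $u(x,s_k)\in S^+(s')$. All three sensitivity functions are therefore positive at $(x,0,s_k)$, and each gives $s_k$ the dampened score $0$.

Consider $r_j$ at $t<n$. Any other $r_{j'}$ is lower in coordinate $2$ or $3$, where $\gamma$ vanishes, so it contributes to none of the three functions. For $s_k$ and $i\in\{2,3\}$, we have $\ell_i(s_k)-\gamma_i(s_k)\ge A-2L-n>M$, so only the first coordinate matters. With $c=\lceil k/2\rceil$, the shells of $s_k$ inside $Z$ are given by $p_1\in(c-1,c]$ and $p_1\in(c,c+1]$. Hence
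\[
\dopt(x,t,r_j)=\deta(x,t,r_j)=2,\qquad\dps(x,t,r_j)=2\min\{t+1,L\},
\]
where the value of $\deta$ comes from $\Pi_0$.

With $\dopt$ or $\deta$, the dampened score of $r_j$ is $-L$. The probability of returning some $r_j$ is then at most $Me^{-\epsilon L/2}\le1/N$. With $\dps$, let $T=\lceil\sqrt{2L}\,\rceil\le L$. Since $\sum_{t<T}2(t+1)\ge2L$, the dampened score of $r_j$ is at least $-T$. Therefore $\pi_x(\dps)\le(2L/M)\,e^{\epsilon T/2}=N^{-1+o(1)}$.
\end{proof}

\section{Conclusion}

We determined the smallest admissible sensitivity function for the Pareto score that can be composed from the sensitivities of the objectives. It can replace the function of \cite{source} with no new input from the analyst and no loss of privacy, and it never lowers the probability of selecting a Pareto optimal candidate. For two objectives it costs one extra logarithmic factor in time. For any fixed number of objectives, it can be approximated admissibly to any fixed precision in near-linear time.

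Our results are theoretical, and we have not measured the gain on real data. We also do not know whether Theorem~\ref{thm:scheme} can be made deterministic within the same running time.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $x,t,r$. A \emph{$t$-move} is a pair of maps $v,v':\range\to\mathbb R^m$ such that
\[
\ell(s)\le v(s)\le h(s)\quad\text{and}\quad|v'_i(s)-v_i(s)|\le\sigma_i(s)\qquad\text{for all }s\in\range,\ i\in[m].
\]
Let $\#(v)$ be the number of $s\ne r$ with $v(s)\ge v(r)$.

\begin{lemma}\label{lem:moves}
$\dopt(x,t,r)$ is the maximum of $|\#(v)-\#(v')|$ over all $t$-moves.
\end{lemma}

\begin{proof}
Take a $t$-move and put $p=v(r)\in Z$. Call $s$ \emph{lost} if it dominates $r$ under $v$ but not under $v'$, and \emph{gained} in the opposite case. The move changes $v_i(s)-v_i(r)$ by at most $\gamma_i(s)$.

If $s$ is lost, then $p\le v(s)\le h(s)$, and some $i$ has $0\le v_i(s)-p_i<\gamma_i(s)$. For this $i$ we get $\gamma_i(s)>0$ and $p_i>\ell_i(s)-\gamma_i(s)$. So $p\in S^-(s)$.

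If $s$ is gained, then $p\le v(s)+\gamma(s)\le h(s)+\gamma(s)$, and some $i$ has $v_i(s)<p_i$. For this $i$ we get $\gamma_i(s)>0$ and $p_i>\ell_i(s)$. So $p\in S^+(s)$.

Thus at most $\dopt(x,t,r)$ candidates are lost and at most $\dopt(x,t,r)$ are gained. The difference of these two numbers is $\#(v)-\#(v')$, which proves one inequality.

For the other, take any $p\in Z$ and put $v(r)=p$. For the sign $-$, put $v(s)=\max\{\ell(s),p\}$ if $p\in S^-(s)$, and $v(s)=u(x,s)$ for the remaining $s\ne r$. Put $v'(r)=p+\sigma(r)$, and $v'(s)=v(s)-\sigma(s)$ for $s\ne r$. This is a $t$-move, since $p\in S^-(s)$ implies $p\le h(s)$. No candidate is gained. If $p\in S^-(s)$, then $v(s)\ge p$, and a coordinate with $p_i>a_i^-(s)$ has
\[
v_i(s)-p_i=\max\{\ell_i(s)-p_i,\,0\}<\gamma_i(s).
\]
So every such $s$ is lost.

For the sign $+$, put $v(s)=\max\{\ell(s),p-\gamma(s)\}$ if $p\in S^+(s)$, and $v(s)=u(x,s)$ for the remaining $s\ne r$. Put $v'(r)=p-\sigma(r)$, and $v'(s)=v(s)+\sigma(s)$ for $s\ne r$. This is a $t$-move, since $p\in S^+(s)$ implies $p-\gamma(s)\le h(s)$. No candidate is lost. If $p\in S^+(s)$, then $v'(s)\ge v'(r)$, and a coordinate with $p_i>a_i^+(s)$ has $v_i(s)<p_i$. So every such $s$ is gained. Choosing the best sign and point completes the proof.
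\end{proof}

\begin{lemma}\label{lem:mono}
Let $x,y$ be neighbors. In passing from $(y,t,r)$ to $(x,t+1,r)$, the box $Z$ can only grow, each $a_i^\pm(s)$ can only decrease, and each $b_i^\pm(s)$ can only increase. In particular, $\dep_G(x,t+1,r)\ge\dep_G(y,t,r)$ for every $G$.
\end{lemma}

\begin{proof}
Admissibility of $\delta^{u_i}$ gives
\[
|u_i(y,s)-u_i(x,s)|+\sum_{j<t}\delta^{u_i}(y,j,s)\le\delta^{u_i}(x,0,s)+\sum_{j=1}^{t}\delta^{u_i}(x,j,s).
\]
So $\ell_i(s)$ can only decrease and $h_i(s)$ can only increase, also for $s=r$. Since $\delta^{u_i}(y,t,s)\le\delta^{u_i}(x,t+1,s)$, each $\gamma_i(s)$ can only increase. In particular, a finite $a_i^\pm(s)$ stays finite. The claims now follow from the definition of the shells.
\end{proof}

\paragraph{Part (a).} For every neighbor $y$ of $x$, the pair $u(x,\cdot),u(y,\cdot)$ is a $0$-move. So Lemma~\ref{lem:moves} gives condition (1). Lemma~\ref{lem:mono} gives condition (2), and Lemma~\ref{lem:ld} gives privacy.

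\paragraph{Part (b).} Suppose $p\in Z$ lies in $S^-(s)$ or in $S^+(s)$. Then $\ell(r)\le p\le h(s)+\gamma(s)$, and some $i$ has $\ell_i(s)-\gamma_i(s)<p_i\le h_i(r)$. So $s\in dom^-$ if $s$ dominates $r$ on $x$, and $s\in ndom^+$ otherwise. Therefore
\begin{equation}\label{eq:single}
\dopt(x,t,r)\le\sum_{s\ne r}\dep_{\{s\}}(x,t,r)\le\dps(x,t,r).
\end{equation}

\paragraph{Part (c).} Let $(v,v')$ be a $t$-move that attains the maximum in Lemma~\ref{lem:moves}. Choose a database $z^*$ that differs from $x$ in every row, and let $\kappa(y)$ be the number of rows in which $y$ agrees with $z^*$. Then $\kappa(y)\le d(x,y)$, and $\kappa$ differs by at most one between neighbors.

Fix $i$ and $s$, and write $\rho(j)=\delta^{u_i}(x,j,s)$. This sequence is nonnegative and nondecreasing. Choose $\lambda\in[-1,1]$ with $v_i(s)=u_i(x,s)+\lambda\sum_{j<t}\rho(j)$, and put
\[
\varphi(k)=
\begin{cases}
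u_i(x,s)+\lambda\sum_{j<k}\rho(j)&\text{if }0\le k\le t,\\
v_i'(s)&\text{if }k>t.
\end{cases}
\]
Then $|\varphi(k+1)-\varphi(k)|\le\rho(k)$ for all $k\ge0$. Define
\[
\tilde u_i(y,s)=\varphi(\kappa(y)),\qquad\tilde\delta^{u_i}(y,j,s)=\rho(j+d(x,y)).
\]
For neighbors $y,y'$ we have
\[
|\tilde u_i(y,s)-\tilde u_i(y',s)|\le\rho(\kappa(y))\le\rho(d(x,y))=\tilde\delta^{u_i}(y,0,s),
\]
and $\rho(j+1+d(x,y))\ge\rho(j+d(x,y'))$. So $\tilde\delta^{u_i}$ is admissible for $\tilde u_i$. The new instance has the same profile at $x$ as the given one.

Since $t<n$, we can form $y$ and $z$ from $x$ by copying the first $t$ and the first $t+1$ rows of $z^*$, respectively. Then $d(x,y)=t$, $d(y,z)=1$, $\tilde u(y,\cdot)=v$ and $\tilde u(z,\cdot)=v'$. Hence the new instance has $LS^{PS}(x,t,r)\ge\dopt(x,t,r)$, and equality holds by (a) and \eqref{eq:ls}.

A valid rule returns the same number at $(x,t,r)$ on both instances. By \eqref{eq:ls} applied to the new instance, this number is at least $\dopt(x,t,r)$. \qed

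\begin{remark}[Exact inputs]\label{rem:exact}
If $n\ge2t+2$, the instance in (c) can be chosen so that the given values $\delta^{u_i}(x,j,s)$, $j\le t$, are its exact element local sensitivities. Take two disjoint blocks of $t+1$ rows, and let $\kappa_1(y),\kappa_2(y)$ count the rows of each block in which $y$ differs from $x$. Use
\[
\tilde u_i(y,s)=\varphi(\kappa_1(y))+\sum_{j<\kappa_2(y)}\rho(j).
\]
A modification affects only one term, so $\tilde\delta^{u_i}$ is still admissible. The first block realizes the move. The second shows that $LS^{\tilde u_i}(x,j,s)\ge\rho(j)$ for $j\le t$, and \eqref{eq:ls} gives equality.
\end{remark}

\begin{remark}[Access to other databases]\label{rem:oracle}
Consider a deterministic procedure that may evaluate the $u_i$ and $\delta^{u_i}$ at up to $|\DD|-2$ databases besides $x$, and whose output is admissible on every instance. For every profile and $t<n$, it returns at least $\dopt(x,t,r)$ on the instance with constant utilities $u(x,\cdot)$ and sensitivity functions $\tilde\delta^{u_i}$. Indeed, choose $z^*$ to differ in every row from $x$ and from all the databases that the procedure inspects. Then $\kappa$ vanishes on these databases, so the procedure returns the same value on $\tilde u$.
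\end{remark}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

For $0\le j\le t+1$, put
\[
v^j_i(r)=u_i(x,r)+\sum_{k<j}\delta^{u_i}(x,k,r),\qquad
v^j_i(s)=u_i(x,s)-\sum_{k<j}\delta^{u_i}(x,k,s)\quad(s\ne r).
\]
Each pair $(v^j,v^{j+1})$ is a $j$-move in which no candidate is gained. As there are no ties, no member of $dom^-$ dominates $r$ under $v^{t+1}$. By Lemma~\ref{lem:moves},
\[
|dom^-|\le\#(v^0)-\#(v^{t+1})\le\sum_{j=0}^t\dopt(x,j,r).
\]
With the signs reversed, no candidate is lost and every member of $ndom^+$ is gained. So $|ndom^+|$ obeys the same bound. The second inequality of the proposition holds because $\dopt$ is nondecreasing in the distance.

Now suppose the sensitivities do not depend on the candidate. Note that if $\gamma_i(s)=0$, then $\ell_i=h_i=u_i(x,\cdot)$ for both $s$ and $r$.

If $s\in dom^-$, then $h(r)\le h(s)$, and some $i$ has $\ell_i(s)-\gamma_i(s)<h_i(r)$. Here $\gamma_i(s)>0$, since otherwise $u_i(x,s)<u_i(x,r)$. So $h(r)\in S^-(s)$.

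If $s\in ndom^+$, then $\ell(r)\le h(s)+\gamma(s)$, and some $i$ has $u_i(x,s)<u_i(x,r)$. For this $i$ we get $\ell_i(s)<\ell_i(r)$ and $\gamma_i(s)>0$. So $\ell(r)\in S^+(s)$.

Each of the two sets therefore has at most $\dopt(x,t,r)$ elements. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

In both reductions the sensitivities are nonnegative constants, so the profiles come from instances, for example with constant utilities.

\paragraph{Part (a).} Take a simple graph on $[\nu]$. Put $t=1$, $\delta^{u_i}\equiv1$ and $u(x,r)=0$. Then $Z=[-1,1]^m$ and $\gamma_i\equiv2$. For a \emph{corner} $c\in[0,1]^m$ we use two kinds of candidate.
\begin{itemize}
\item A \emph{positive} candidate has utilities $c_i-1$. For it, $S^-\cap Z=\{p\in Z:p\le c\}$.
\item A \emph{negative} candidate has utilities $c_i+3$. For it, $S^-\cap Z=\{p\in Z:p\not\le c\}$ and $S^+\cap Z=\emptyset$.
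\end{itemize}
Let $c^{ij}(k,l)$ be the corner with $k/\nu$ in coordinate $i$, $l/\nu$ in coordinate $j$, and $1$ elsewhere. For each $i<j$ and each ordered pair $(k,l)$ of adjacent vertices, add positive candidates at $c^{ij}(k,l)$ and $c^{ij}(k-1,l-1)$, and negative candidates at $c^{ij}(k-1,l)$ and $c^{ij}(k,l-1)$.

Say that $p_i$ \emph{selects} $k$ if $(k-1)/\nu<p_i\le k/\nu$. By inclusion and exclusion, a point $p\in Z$ lies in exactly three of these four shells $S^-$ if $p_i$ selects $k$ and $p_j$ selects $l$. Otherwise it lies in exactly two.

Let $Q\le\binom m2\nu^2$ be the number of quadruples, so that $N=4Q+1$. The number of shells $S^-$ containing $p$ is $2Q$ plus the number of pairs $i<j$ for which $p_i$ and $p_j$ select adjacent vertices. At most $2Q$ shells $S^+$ meet $Z$. Hence $\dopt(x,1,r)=2Q+\binom m2$ if and only if the graph has an $m$-clique. The consequence for ETH follows from \cite{chkx}.

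\paragraph{Part (b).} Take a simple graph on $[m]$ with independence number $\alpha$, and put $t=m^2+2$. Give $r$ utility $t$ and sensitivity $1$ in each coordinate, so that $Z=[0,2t]^m$. Create $m$ candidates for each vertex, and label all these candidates with distinct integers $e\in[m^2]$. A candidate of vertex $k$ with label $e$ is defined by the first three columns below. The last two columns follow from the definition of the shells.
\[
\begin{array}{l|c|c|c|c}
\text{coordinate }i&u_i&\delta^{u_i}&(a_i^-,b_i^-)&(a_i^+,b_i^+)\\\hline
i=k&2t+2&1&(t,\ 3t+2)&(t+2,\ 3t+4)\\
i\text{ adjacent to }k&e&0&(e-1,\ e)&(e,\ e+1)\\
\text{otherwise}&2t+1&0&(2t,\ 2t+1)&(2t+1,\ 2t+2)
\end{array}
\]
Given an independent set $I$, put $p_i=2t$ for $i\in I$ and $p_i=0$ otherwise. Then $p\in S^-(s)$ for every candidate $s$ of a vertex in $I$. So $\dopt(x,t,r)\ge m\alpha$.

Conversely, fix $p\in Z$ and a sign. If the shell of a candidate of vertex $k$ contains $p$, then $a_i<p_i\le b_i$ for some $i$. This cannot happen in the third row of the table. It happens in the second row for at most one candidate per coordinate, since the labels are distinct. If it happens in the first row, then $p_k>t$, while $p_i\le m^2+1<t$ for every neighbor $i$ of $k$. The vertices $k$ with this property form an independent set. Altogether,
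\[
m\alpha\le\dopt(x,t,r)\le m\alpha+m\le2m\alpha .
\]
An approximation of $\dopt$ within $m^{1-c}$ thus approximates $\alpha$ within $2m^{1-c}$. For large $m$ this is at most $m^{1-c/2}$, which is NP-hard by \cite{zuck}. \qed

\subsection{Proof of Lemma~\ref{lem:ld}}\label{app:ld}

Fix $r$ and neighbors $x,y$, and let $\Delta=|u(x,r)-u(y,r)|$. By condition (1), $\Delta$ is at most each of $\delta(x,0,r)$ and $\delta(y,0,r)$. We claim that
\[
B_{x,r}(\tau)-B_{y,r}(\tau-1)\ge\Delta\qquad\text{for all }\tau\in\mathbb R .
\]
For $\tau\ge1$, condition (2) shows that the left side is at least $\delta(x,0,r)$. For $0<\tau<1$, it equals $\tau\delta(x,0,r)+(1-\tau)\delta(y,0,r)$. For $\tau\le0$, it equals $B_{y,r}(1-\tau)-B_{x,r}(-\tau)$ because both functions are odd, and the first case applies with $x$ and $y$ exchanged.

By the claim, $B_{x,r}(\tau)\le u(x,r)$ implies $B_{y,r}(\tau-1)\le u(y,r)$. So $D_\delta(y,r)\ge D_\delta(x,r)-1$, and by symmetry the two scores differ by at most $1$. Each weight, and hence the total weight, changes by a factor of at most $e^{\epsilon/2}$. Each output probability therefore changes by a factor of at most $e^\epsilon$. \qed

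\end{document}
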